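# Trajectory-Secrecy Codes for Networked Systems with Known Statistics: One Missed Packet Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports on a dynamical system over a packet-dropping link with reliable public acknowledgments, while a passive eavesdropper listens. State-Secrecy Codes protect the current state of a linear plant once the user has received one real-valued packet that the eavesdropper missed. We show that one such packet, of finitely many bits, protects every function of the trajectory for all time. The plant may be nonlinear, stable or unstable, and in closed loop. We assume that its statistics are known exactly, that the sensor's messages take $N$ values, that drops are independent of the plant, and that the eavesdropper has no side information.

Our code uses no shared key, adds no delay, and repeats data until it is acknowledged. It encodes a message in $\log_2N+O(\log(1/\varepsilon))$ bits on average. For each square-integrable function of the trajectory, the eavesdropper's mean square error, given everything she ever intercepts, is at least $1-\varepsilon$ times that of an observer who knows only the messages preceding the missed packet.

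For independent equiprobable $q$-ary messages, with $q$ an odd prime power, a machine with $q+1$ states and no redundancy gives $\varepsilon=(4+o(1))/q$ for all functions of the messages other than the missed one. No code without redundancy improves the constant $4$. Finally, we treat unstable linear Gaussian plants with fixed-size packets and i.i.d. channel outcomes under which such a miss has positive probability. If the plant is scalar or the user's link is lossless, secrecy from a random finite time on does not raise the data rate needed for bounded mean square error.

## I. Introduction

Wireless sensors expose the systems that they monitor to anyone within range. A defense has to work in real time, and ideally it should need neither a shared key nor knowledge of the eavesdropper's channel.

Tsiamis, Gatsis and Pappas [1] found such a defense for unstable linear plants. Their State-Secrecy Codes need only one *critical event*, in which the user receives a packet and the eavesdropper does not. Her error on the current state then diverges. The method was extended to stable modes and general linear plants [2], [3], to forged acknowledgments [4], and to links without acknowledgments [5]. Related work protects chosen state directions by partial encryption [6], forces divergence over finite-alphabet channels [7], or distorts the eavesdropper's estimate with a short shared key [8].

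The guarantees of [1], [2] concern the current state, and they use packets of infinite precision. The same codes can reveal the disturbances exactly, and the code for stable plants can reveal the state to an eavesdropper who waits (Remark 1). Closed-loop operation is left open in both papers, and leakage about past states is left open in [2].

Information theory offers complete secrecy, but it requires secret bits at the rate of the source [9]. Missed packets can supply secret bits [10], [11], although a single packet supplies only finitely many. A short key can still hide each individual function of a nearly uniform message. This is entropic security [12], [13], whose mean square form is maximal correlation secrecy [14], [15]. Expander graphs give such ciphers [13], [14], and compression with randomization extends them to other message laws [16]. These ciphers act on a complete message of finite length, under a key shared in advance.

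This paper asks how much one critical event can hide when the source never stops, each message must be decoded at once, and neither legitimate party knows which packet was missed. We introduce Trajectory-Secrecy Codes. After one critical event, listening forever is almost useless for estimating any given function of the trajectory.

Section II formulates the problem. Section III treats equiprobable messages, Section IV treats general plants, and Section V treats packets of fixed size. The contributions are as follows.

- For any plant with known statistics and any finite-alphabet design, open or closed loop, one critical event protects every square-integrable function of the trajectory. The behavior of the loop is unchanged (Theorem 3).
- For independent equiprobable $q$-ary messages and codes without redundancy, the least possible leakage about the messages other than the missed one is $(4+o(1))/q$, along odd prime powers $q$ (Theorems 1 and 2).
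- Sufficiently frequent critical events compensate for an inexact model, if the encoder's memory is allowed to grow (Proposition 1).
- For unstable linear Gaussian plants and i.i.d. channels, secrecy is achievable at the classical data-rate threshold when the plant is scalar or the user's link is lossless (Theorem 4).

We borrow two main tools. One is the Ramanujan property of automata built from quaternion lattices. Such automata appear in [17], the lattice that we use is from [18], and the property is due to Bondarenko, Grigorchuk and Vdovina [19]. The other is the removal of redundancy by randomized coding, which goes back to Shannon's ideal ciphers [9] and to [20], [21]. The new steps are a recursion in which *any* missed symbol acts as a key for the whole future, and an exact randomized code whose lengths reveal almost nothing. Proofs are in the Appendices.

## II. Problem Formulation

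### A. Dynamical system model

The plant is

$$x_{k+1}=f_k(x_k,a_k,w_{k+1}),\qquad y_k=g_k(x_k,\tilde w_k),\tag{1}$$

where $a_k$ is the user's action. The maps are measurable, and $\omega=(x_0,w,\tilde w)$ has an arbitrary law.

We start from any *nominal design*, made without regard to secrecy. Its sensor forms a message $m_k\in\{1,\dots,N\}$ from $y_{0:k}$ and the past acknowledgments. Its user computes estimates and actions from its reception history and the messages formed up to its latest reception.

**Assumption 1.** The model and the nominal design are exact and public. In particular, both ends can compute the conditional law $\mu_k$ of $m_k$ given $m_{0:k-1}$ and the past acknowledgments.

### B. Channel model

We keep the drop model of [1]. Let $\gamma_{u,k}=1$ if the user receives packet $k$, and $\gamma_k=1$ if the eavesdropper does. Otherwise these variables are zero. They are independent of $\omega$ and of the sensor's private random choices, and their joint law is arbitrary. Acknowledgments are reliable and public.

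**Definition 1 (Critical event [1]).** Time $k$ is critical if $\gamma_{u,k}=1$ and $\gamma_k=0$.

Unless stated otherwise, we fix a realization of all channel outcomes. The closed-loop trajectory is then a function of $\omega$. A *functional* is any square-integrable real function $F$ of $\omega$. Examples are a state coordinate at any time, an accumulated cost, and the indicator that an alarm level is ever crossed.

### C. Encoder definition

At time $k$ the sensor produces a finite string $b_k$, called a block. It may randomize privately, but it shares no secret with the user.

Let $t_k$ be the user's last reception time before $k$, or $-1$ if there is none. Until Section V, packet $k$ carries the unacknowledged blocks $b_{t_k+1},\dots,b_k$. Each reception therefore brings the user up to date. If $k_0$ is critical, then $b_{k_0}$ is sent only once and the eavesdropper never sees it.

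### D. MMSE estimation

Let $\mathcal I$ consist of all packets that the eavesdropper intercepts over the infinite horizon. She has unlimited computing power and no other observation of the plant. We write

$$\operatorname{mmse}(F\mid\mathcal G)=\mathbb E\big(F-\mathbb E[F\mid\mathcal G]\big)^2,\qquad \|F\|^2=\mathbb EF^2 .$$

### E. Problem

**Definition 2 (Trajectory secrecy).** A code achieves $\varepsilon$-secrecy from time $k_0$ if:

(i) the user recovers $m_{0:k}$ exactly whenever $\gamma_{u,k}=1$;

(ii) every functional $F$ satisfies

$$\operatorname{mmse}(F\mid\mathcal I,m_{0:k_0-1})\ \ge\ (1-\varepsilon)\operatorname{mmse}(F\mid m_{0:k_0-1}).\tag{2}$$

By (i), the loop behaves exactly as in the nominal design. Condition (ii) compares the eavesdropper with an observer who read every message before $k_0$ and was then disconnected. It bounds a conditional maximal correlation by $\sqrt\varepsilon$. The earlier messages cannot be protected, because until the first critical event she holds every packet that the user holds.

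The guarantee applies to each functional separately, and it is an average over the noise. It is weaker than Shannon's perfect secrecy. An eavesdropper who misses finitely many bits can list finitely many candidate message sequences, and enough outside knowledge would let her select the right one. No code can prevent this.

**Problem.** Design one code that achieves $\varepsilon$-secrecy from every critical time.

**Remark 1 (Linear codes).** Suppose that both receivers get every packet after $k_0$. The code of [1] then sends $w_k$ itself for $k>k_0$. For a scalar plant with pole $0<|a|<1$, the code of [2] sends $z_k=x_k-a^{-1}x_{k-1}$, so that $x_k=-\sum_{j\ge1}a^jz_{k+j}$ for $k\ge k_0$.

More generally, suppose that decoding is linear and the missed packet has $r$ coordinates. Among any $r+1$ message coordinates, some nonzero linear combination does not involve that packet. The eavesdropper computes this combination exactly.

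## III. Trajectory Secrecy with Equiprobable Messages

In this section the messages are independent and uniform on $q$ values. This is the case, for example, when independent innovations are quantized into equiprobable cells. From now on, $q\ge7$ is an odd prime power unless stated otherwise.

In the field $\mathbb F_{q^2}$, define

$$\mathcal U=\{u:u^{q+1}=1,\ u\ne1\},\qquad \mathcal S=\{s:s^{q+1}=-1\},\qquad \psi(s)=\frac{s+1}{s-1}.\tag{3}$$

The alphabet $\mathcal U$ has $q$ elements, and the state set $\mathcal S$ has $q+1$. The map $\psi$ is an involution. It preserves $\mathcal S$, since $s^q=-1/s$ implies $\psi(s)^q=-1/\psi(s)$.

**Definition 3 (Register).** A register starts from a public state in $\mathcal S$. On input $u_j\in\mathcal U$, it updates its state and outputs $v_j$ by

$$s_j=\psi(s_{j-1})/u_j,\qquad v_j=\psi(s_j)/s_{j-1}.\tag{4}$$

The output lies in $\mathcal U$, because $v_j=1$ would force $u_j=1$. The inverse recursion is

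$$s_j=\psi(v_js_{j-1}),\qquad u_j=\psi(s_{j-1})/s_j.\tag{5}$$

Thus a register is a causal bijection on strings, and it costs a constant number of field operations per symbol. Our first code identifies the messages with $\mathcal U$, feeds them to one register, and sends the outputs $z_k$ as blocks.

**Example 1.** Let $q=7$, $i^2=-1$ and $\theta=2+2i$. Label the symbol $\theta^j$ and the state $(2+3i)\theta^j$ by $j$ modulo $8$. Division becomes subtraction, and $\psi$ is the permutation $(0\,3)(1\,7)(2\,5)(4\,6)$. From state $0$, the messages $2,5,1,4$ are encoded as $7,4,4,1$. If time $1$ is critical, the eavesdropper has seven equally likely decodings.

| guess for $z_1$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $m_1$ | 2 | 7 | 1 | 5 | 3 | 6 | 4 |
| $m_2$ | 3 | 5 | 7 | 1 | 3 | 5 | 7 |
| $m_3$ | 6 | 3 | 6 | 4 | 2 | 5 | 2 |

Her best estimate of a function is its average over the columns. The next theorem shows that, for large $q$, this average is close to the prior mean however many rows are added. Set

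$$\rho=\frac{2\sqrt q+1}{q}.\tag{6}$$

**Theorem 1 (Secrecy without redundancy).** Let the messages be independent and uniform on $\mathcal U$, and encode them by (4). The user decodes exactly at every reception. If $k_0$ is critical, then (2) holds with $\varepsilon=\rho^2$ for every square-integrable function of $(m_k)_{k\ne k_0}$. Moreover, $m_{k_0}$ is independent of $(\mathcal I,m_{0:k_0-1})$. ⋄

Some restriction on the function is unavoidable for a deterministic code, because $z_{k_0+1}$ is itself a function of the messages. Section IV removes the restriction by randomizing. Both sections rest on the following lemma.

**Lemma 1 (One missing symbol).** Feed independent uniform symbols $u_1,\dots,u_T$ to a register. Let $G$ be a function of these symbols that does not depend on $u_j$ and satisfies $\mathbb E[G\mid u_{1:j-1}]=0$. Then

$$\big\|\mathbb E[G\mid v_i,\ i\ne j]\big\|\le\rho\|G\|.$$

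The bound depends on neither $j$ nor $T$. By (5), the missing symbol leaves the state uniform on all but one point of $\mathcal S$. The decoders started from the different states form the edges of a Ramanujan graph, for every string length.

### A. Optimality of the leakage

**Theorem 2 (Converse).** Let the messages be independent and uniform on $N\ge2$ values, and let $q\ge2$ be any integer. Suppose that the user receives every packet and recovers $m_k$ as a function of packets $0,\dots,k$. Suppose that the eavesdropper receives everything except one $q$-valued symbol of packet $k_0$. If (2) holds for all square-integrable functions of $(m_k)_{k\ne k_0}$, then:

(i) $\varepsilon\ge1/q$;

(ii) $\varepsilon\ge4(q-1)/q^2$ if $N=q$ and every packet is a single $q$-valued symbol.

Both bounds allow randomized encoders with unlimited memory. ⋄

Part (i) adapts the key-length bound of [14]. Part (ii) follows from the Alon–Boppana argument [22]. Together with Theorem 1, it shows that the least leakage $\varepsilon^*$ of a code without redundancy satisfies

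$$\frac4q-\frac4{q^2}\ \le\ \varepsilon^*\ \le\ \frac4q+\frac4{q^{3/2}}+\frac1{q^2}.$$

## IV. Trajectory Secrecy for General Systems

General messages are dependent and nonuniform. A persistent bias can eventually single out the correct decoding, so we first convert the messages into exactly uniform words. We also send a short integer, the *level*, in the clear. It must reveal almost nothing, even about very rare messages.

**Lemma 2 (Exact whitening).** Let $\mu$ be a law on $\{1,\dots,N\}$ and let $W\ge5N$. Let $\ell$ and $\xi$ be independent, with $\mathbb P(\ell=j)=2^{-j}$ for $j\ge1$ and $\xi$ uniform on $W$ values. There is an explicit map $\phi_\mu$ such that $m=\phi_\mu(\ell,\xi)$ has law $\mu$ and, for every $g$,

$$\operatorname{Var}\mathbb E[g(m)\mid\ell]\le\frac{5N}{W}\operatorname{Var}g(m).$$

**Definition 4 (Trajectory-Secrecy Code).** Choose $n$ with $W=q^n\ge5N$, and take words in $\mathcal U^n$. Use $d\in\{1,2,\dots,\infty\}$ registers, numbered from $0$, which keep their states between time steps. At time $k$ the sensor does the following.

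1. Draw $(\ell_k,\xi_k)$ from the law in Lemma 2, conditioned on $\phi_{\mu_k}(\ell_k,\xi_k)=m_k$.
2. Draw a *seed* $c_k$ uniformly from $\mathcal U$. Replace the state $s$ of register $k\bmod d$ by $\psi(c_ks)$.
3. Pass $\xi_k$ through registers $0,\dots,\min(k,d-1)$ in turn, obtaining $z_k$.
4. Form the block $b_k=(\ell_k,c_k,z_k)$.

Here $k\bmod\infty=k$. The user repeats step 2, undoes step 3 by (5), and applies $\phi_{\mu_k}$. One register suffices for part (i) of the next theorem, which is our main result.

**Theorem 3 (Trajectory secrecy).** Consider any plant (1) and nominal design under Assumption 1, with the code of Definition 4.

(i) If $k_0$ is critical, the code achieves $\varepsilon$-secrecy from $k_0$ with $\varepsilon=\rho^2+5N/W$.

(ii) Let $\mathcal K$ be any set of times, and let $\mathcal J$ consist of all blocks with the seeds $c_k$, $k\in\mathcal K$, removed. Let $\nu_k$ be the number of residues modulo $d$ that occur in $\mathcal K\cap[0,k]$. For a functional $F$, put $\Delta_k=\mathbb E[F\mid m_{0:k}]-\mathbb E[F\mid m_{0:k-1}]$. Then

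$$\operatorname{Var}\mathbb E[F\mid\mathcal J]\ \le\ \sum_{k\ge0}\min\Big\{1,\ \rho^{2\nu_k}+\frac{5N}{W}\Big\}\,\|\Delta_k\|^2.\tag{7}$$

⋄

When $\mathcal K$ is the set of critical times, $\mathcal J$ contains everything that the eavesdropper sees. With $d=\infty$, each further critical event multiplies the term $\rho^{2\nu_k}$ by about $4/q$.

**Remark 2 (Cost).** Take the least $n$ with $q^n\ge qN$. Then $\varepsilon\le11/q$. Write the level in a prefix code of length $2\lfloor\log_2\ell\rfloor+1$. A block then has mean length at most $\log_2N+3\log_2q+5$ bits. For $q=2^{61}-1$, at most $188$ extra bits on average give $\varepsilon<2^{-57}$, for every plant and every horizon. The registers are cheap to run. Computing $\mu_k$ requires a filter for the plant, and we make no claim about its complexity.

**Corollary 1 (Linear plants).** Let $x_{k+1}=Ax_k+w_{k+1}$, with any matrix $A$ and square-integrable $x_0$. Let the $w_k$ be i.i.d. with covariance $Q$, independent of $x_0$ and the measurement noise. In the setting of Theorem 3(i), if $k\ge k_0\ge1$, then

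$$\mathbb E\operatorname{Cov}(x_k\mid\mathcal I)\ \succeq\ (1-\varepsilon)\sum_{j=0}^{k-k_0}A^jQ(A')^j .$$

This follows by applying (2) to linear functions of $x_k$, since $w_{k_0},\dots,w_k$ are independent of $x_{k_0-1}$ and the earlier messages. The bound covers stable, marginal and unstable directions, and it allows smoothing with unlimited delay.

### A. Inexact models

Theorem 3 uses an exact model to make finitely many secret bits last forever. When critical events recur, this assumption can be relaxed.

Omit the level, and replace step 1 by any rule that produces $\xi_k$ from the messages and private randomness, such that $\xi_{0:k}$ determines $m_{0:k}$. For instance, assign to each message a share of the words close to its assumed probability, and choose uniformly within that share.

**Proposition 1 (Model error).** Use this variant with $d=\infty$. Suppose that, under the true law, $\mathbb P(\xi_k=\xi\mid\xi_{0:k-1})\le2^\delta/W$ for all $k$ and $\xi$. Let $k_1<k_2<\cdots$ be an infinite sequence of critical times. Then every functional with values in $[0,1]$ satisfies

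$$\mathbb E\Big|\mathbb E[F\mid\mathcal I,m_{0:k_1-1}]-\mathbb E[F\mid m_{0:k_1-1}]\Big|\le\Big(\sum_{i\ge1}\rho^{2i}\,2^{\delta(k_{i+1}-k_1)}\Big)^{1/2}.\tag{8}$$

If all gaps $k_{i+1}-k_i$ are at most $\delta^{-1}\log_2(1/\rho)$, the right side is at most $\sqrt{\rho/(1-\rho)}$. A more accurate model therefore needs proportionally fewer critical events.

## V. Trajectory Secrecy with Fixed-Size Packets

We now require every packet to have exactly $R$ bits. The blocks wait in a queue, so the user decodes with a random delay.

**Theorem 4 (Data rate).** Let $x_{k+1}=Ax_k+w_{k+1}$, with i.i.d. Gaussian noise, an independent Gaussian initial state, and direct state measurements. Let $A$ have spectral radius $\lambda>1$, and put $h=\sum_i\log_2\max\{1,|\lambda_i(A)|\}$. Suppose that the pairs $(\gamma_{u,k},\gamma_k)$ are i.i.d., that $p=\mathbb P(\gamma_{u,k}=0)$, and that a critical event has positive probability. If

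$$\lambda^2\big(p+(1-p)\lambda^{-2R/h}\big)<1,\tag{9}$$

then for every $\varepsilon>0$ there is a scheme with $R$-bit packets and no shared key such that:

(i) the user's estimate satisfies $\sup_k\mathbb E|x_k-\hat x_k|^2<\infty$, where the expectation includes the channel;

(ii) for a time $k_0$ that is determined by the channel outcomes and has a geometric tail,

$$\operatorname{mmse}(F\mid\mathcal I)\ge(1-\varepsilon)\operatorname{mmse}(F\mid x_{0:k_0})$$

for almost every channel realization and every functional $F$. ⋄

For $p=0$, condition (9) reads $R>h$. For a scalar plant it reads $\lambda^2(p+(1-p)2^{-2R})<1$. These are the known necessary and sufficient conditions without an eavesdropper [23], [24]. In both cases secrecy leaves the threshold unchanged, although the error bound in (i) and the law of $k_0$ depend on $\varepsilon$. For vector plants with $p>0$, we claim only sufficiency.

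## VI. Conclusion

The single critical event of [1] needs neither instability, linearity nor infinite precision to be effective. Given an exact model, it protects each function of the trajectory, in closed loop and against smoothing, at a cost of $O(\log(1/\varepsilon))$ bits per message. For equiprobable messages and no redundancy, the recursion (4) has asymptotically the least possible leakage.

Active adversaries are not covered. It also remains open whether bounded memory can give the tolerance to model error in Proposition 1.

## Appendix A: Spectral Bounds

### A. The Ramanujan bound

Let $E_s:\mathcal U^T\to\mathcal U^T$ be the map (4) started from $s_0=s$. Norms and means refer to the uniform law.

**Lemma 3.** For every $T$ and every mean-zero function $g$ on $\mathcal U^T$,

$$\Big\|\sum_{s\in\mathcal S}g\circ E_s^{-1}\Big\|\le2\sqrt q\,\|g\|.$$

*Proof.* Write $\bar\alpha=\alpha^q$. Consider the quaternion algebra over $\mathbb F_q(t)$ generated by $\mathbb F_{q^2}$ and $J$, with $J^2=t$ and $J\alpha=\bar\alpha J$. Let $\Gamma_\pm$ be the group generated, modulo the center, by the elements $1+\alpha J$ with $\alpha\bar\alpha=\pm1$. Let $\mathcal T_\pm$ be the $(q+1)$-regular Bruhat–Tits tree at the place $t=\pm1$. We use three published facts.

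(a) The inverse of $1+\alpha J$ is $1-\alpha J$. The group $\Gamma_\pm$ acts simply transitively on the vertices of $\mathcal T_\pm$, and its generators move the base vertex to its neighbors. The group $\Gamma_-$ is a congruence subgroup of the arithmetic group that is integral outside $\{0,-1,\infty\}$. In particular, it fixes the base vertex $o$ of $\mathcal T_+$ [18, Secs. 2.5–2.7].

(b) For the quotient of $\mathcal T_-$ by a congruence subgroup of $\Gamma_-$, every adjacency eigenvalue other than $\pm(q+1)$ has modulus at most $2\sqrt q$. This is Drinfeld's theorem [25] combined with the Jacquet–Langlands correspondence; see [26] and [18, Sec. 6].

(c) By strong approximation [27], the elements of reduced norm one in $\Gamma_-$ are dense in the image of $\mathrm{SL}_2(\mathbb F_q[[t-1]])$. These elements have even word length, and that group is transitive on every sphere about $o$.

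Let the generators of $\Gamma_-$ act on the sphere of radius $T+1$ about $o$. The action factors through reduction modulo $(t-1)^{T+1}$, so the resulting graph is a quotient of a graph in (b). By (c), it is connected and not bipartite. Its adjacency operator therefore has norm at most $2\sqrt q$ on mean-zero functions. This is the Ramanujan property of [19, Thm. 2].

We now identify (4) inside this graph. By (a), the sphere consists of the vertices

$$(1+\beta_0J)\cdots(1+\beta_TJ)\,o,\qquad \beta_j\bar\beta_j=1,\quad\beta_j\ne-\beta_{j-1}.$$

They are parametrized bijectively by $\beta_0$ and the ratios $u_j=-\beta_j/\beta_{j-1}\in\mathcal U$.

If $\alpha\bar\alpha=-1$ and $\beta\bar\beta=1$, then $s=\alpha/\beta$ lies in $\mathcal S$, and

$$(1+\alpha J)(1+\beta J)=\big(1+\alpha\psi(s)J\big)\big(1-\beta\psi(s)J\big).$$

Indeed, both sides equal $1+(\alpha+\beta)J+\alpha\bar\beta t$. Use this identity to move a generator $1+\alpha_0J$ of $\Gamma_-$ through the word. The last factor fixes $o$, and the new letters $\beta_j'$ are given by

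$$s_j=\alpha_j/\beta_j,\qquad\beta_j'=\alpha_j\psi(s_j),\qquad\alpha_{j+1}=-\beta_j\psi(s_j).$$

Hence $s_j=\psi(s_{j-1})/u_j$ and $-\beta_j'/\beta_{j-1}'=\psi(s_j)/s_{j-1}$. The new ratios are therefore $E_{s_0}(u)$.

As $\alpha_0$ varies, $s_0$ runs through $\mathcal S$. On functions of the ratios alone, the adjacency operator is thus $g\mapsto\sum_sg\circ E_s$. Taking its adjoint on the mean-zero functions proves the lemma. ∎

### B. Proof of Lemma 1

Condition on $u_{1:j-1}$, or equivalently on $v_{1:j-1}$. This fixes $s_{j-1}$, and $G$ becomes a mean-zero function $g$ of $u_{j+1:T}$.

The outputs are independent and uniform. As $v_j$ runs through $\mathcal U$, the state $s_j=\psi(v_js_{j-1})$ runs through $\mathcal S\setminus\{s_*\}$, where $s_*=\psi(s_{j-1})$. As a function of $v_{j+1:T}$, the conditional expectation is therefore

$$\frac1q\Big(\sum_{s\in\mathcal S}g\circ E_s^{-1}-g\circ E_{s_*}^{-1}\Big).$$

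By Lemma 3, its norm is at most $\rho\|g\|$. Square this bound and average over $u_{1:j-1}$. ∎

### C. Several registers

The next lemma is a causal counterpart of the cascade bound in [14].

**Lemma 4.** Apply steps 2 and 3 of Definition 4 to independent uniform words and seeds. Let $\Pi$ be conditional expectation given all the $z_j$ and the seeds $c_j$, $j\notin\mathcal K$. Let $G$ be a function of $\xi_{0:k}$ whose average over $\xi_k$ is zero. Then $\Pi G$ is a function of $(c,z)_{0:k}$ whose average over $z_k$ is zero, and $\|\Pi G\|\le\rho^{\nu_k}\|G\|$.

*Proof.* Let $\xi^{(i)}$ be the word sequence entering register $i$, which acts as the identity before time $i$. Let $c^{(i)}$ be its seeds. For fixed seeds, each register is a causal bijection on word sequences. Hence each $\xi^{(i)}$, and also $z$, is uniform and independent of all seeds. In particular, only times up to $k$ matter.

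The sequence $\xi^{(i)}$ is a function of $\xi^{(i+1)}$ and $c^{(i)}$. We can therefore compute $\Pi G$ in stages $i=0,1,\dots$. At stage $i$, substitute this function for $\xi^{(i)}$, and then average over the hidden members of $c^{(i)}$. Both operations preserve a zero average over the word at time $k$, and neither increases the norm. This proves the first claim.

It remains to show that stage $i$ contracts by $\rho$ if $c^{(i)}$ has a hidden member $c_j$ with $j\le k$. Freeze the visible seeds of the earlier registers and the words before time $i$. By (5), step 2 moves the register exactly as if it had read an input whose output is the seed. Thus $c^{(i)}$ and $\xi^{(i+1)}$ form the output of (4) on a stream in which these fictitious inputs are interleaved with $\xi^{(i)}$. That stream is uniform, because its output is.

The function entering stage $i$ does not depend on the fictitious inputs. It has zero mean given the inputs preceding $c_j$, because the word at time $k$ comes later. By Lemma 1, averaging over $c_j$ contracts its norm by $\rho$. There are $\nu_k$ such stages. ∎

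## Appendix B: Proofs of Results

### A. Proof of Theorem 1

The user decodes by (5). Give the eavesdropper all $z_k$ with $k\ne k_0$. They determine $\mathcal I$ and $m_{0:k_0-1}$.

Put $G=F-\mathbb E[F\mid m_{0:k_0-1}]$. If $F$ depends on finitely many messages, Lemma 1 shows that her estimate of $G$ has norm at most $\rho\|G\|$. By density in $L^2$, the same holds for every $F$ in the theorem. Her error is therefore at least $(1-\rho^2)\|G\|^2$, which is (2).

Finally, $z_{k_0}$ is uniform given the other outputs, and it is then in bijection with $m_{k_0}$. This gives the independence claim. ∎

### B. Proof of Theorem 2

Let $\mathcal G=(\mathcal I,m_{0:k_0-1})$ and $M=m_{k_0+1:k_0+T}$. The string $M$ is uniform on $V=N^T$ values and is independent of $m_{0:k_0-1}$.

(i) Given $\mathcal G$, the string $M$ has at most $q$ possible values. Hence $\sum_a\mathbb P(M=a\mid\mathcal G)^2\ge1/q$. For the orthonormal basis $e_a=\sqrt V\,\mathbf 1_{\{M=a\}}$, this gives

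$$\sum_a\|\mathbb E[e_a\mid\mathcal G]\|^2\ge V/q.$$

The sum is the same for an orthonormal basis that contains the constant function. By (2), it is therefore at most $1+(V-1)\varepsilon$. Let $T\to\infty$.

(ii) For each $k$, the decoder maps $q^{k+1}$ packet strings onto $q^{k+1}$ message strings. It is therefore a bijection, and the packets are independent and uniform.

Fix a prefix up to time $k_0-1$. Regard each continuation up to time $k_0+T$ as an edge joining $M$ to the string of packets $k_0+1,\dots,k_0+T$. This gives a $q$-regular bipartite multigraph with $V$ vertices on each side. Let $H$ be its biadjacency matrix and $\sigma$ its second singular value.

On the chosen prefix, conditional expectation given $\mathcal G$ acts as $H/q$. Take $F$ to be the indicator of the prefix times a mean-zero singular function for $\sigma$. Then (2) gives $\varepsilon\ge\sigma^2/q^2$.

The $q$-regular tree has at least $C_j(q-1)^j$ closed walks of length $2j$ from a vertex, where $C_j$ is the Catalan number. Hence

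$$q^{2j}+(V-1)\sigma^{2j}\ \ge\ \operatorname{tr}(H'H)^j\ \ge\ VC_j(q-1)^j.$$

Let $T\to\infty$ and then $j\to\infty$. Since $C_j^{1/j}\to4$, we obtain $\varepsilon\ge4(q-1)/q^2$. ∎

### C. Proof of Lemma 2

Let $\eta=N/W\le1/5$ and $r_1=\mu$. Given a law $r_j$, choose the lexicographically first integers $n_j(m)$ with sum $W$ such that

$$\lfloor Wr_j(m)\rfloor\le n_j(m)\le\lfloor(1+\eta)Wr_j(m)\rfloor .$$

They exist, since the lower bounds sum to at most $W$ and the upper bounds sum to at least $(1+\eta)W-N=W$.

Put $\pi_j=n_j/W$ and $r_{j+1}=2r_j-\pi_j$. Then $r_{j+1}$ is again a law, and iteration gives $\mu=\sum_j2^{-j}\pi_j$. Let $\phi_\mu(j,\cdot)$ send $n_j(m)$ consecutive words to $m$. Then $\phi_\mu(\ell,\xi)$ has law $\mu$.

Fix $m$ with $\mu(m)>0$ and omit it from the notation. Let $S=\sum_j2^{-j}\pi_j^2$. Multiply the identity $\pi_j^2+r_{j+1}^2=2r_j^2+2(\pi_j-r_j)^2$ by $2^{-j}$ and sum over $j$. This gives

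$$S=\mu^2+\sum_{j\ge1}2^{1-j}(\pi_j-r_j)^2 .$$

If $\pi_j\ge r_j$, then $\pi_j-r_j\le\eta\pi_j$. Otherwise $r_j-\pi_j\le\min\{2^{j-1}\mu,1/W\}$, because $r_j\le2^{j-1}\mu$. Splitting the following sum where $2^i\mu$ first exceeds $1/W$, we find

$$\sum_{i\ge0}2^{-i}\min\{2^i\mu,1/W\}^2\le\frac{2\mu}W+\frac{2\mu}W .$$

Therefore $S\le\mu^2+4\mu/W+2\eta^2S$. Summing over $m$, and using $\eta\le1/5$, yields

$$\sum_m\frac{S(m)}{\mu(m)}\le\frac{1+4\eta}{1-2\eta^2}\le1+5\eta .$$

For mean-zero $g$, the Cauchy–Schwarz inequality now gives

$$\sum_j2^{-j}\Big(\sum_m(\pi_j(m)-\mu(m))g(m)\Big)^2\le\Big(\sum_m\frac{S(m)}{\mu(m)}-1\Big)\mathbb Eg^2\le5\eta\,\mathbb Eg^2 .$$

The left side is $\operatorname{Var}\mathbb E[g(m)\mid\ell]$. ∎

### D. Proof of Theorem 3

By induction, $b_{0:k}$ determines $m_{0:k}$. The loop is therefore the nominal one, and the messages are functions of $\omega$ alone. Conversely, $b_{0:k}$ is a function of $m_{0:k}$ and of randomness independent of $\omega$. Hence

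$$\mathbb E[F\mid b_{0:k}]=\mathbb E[F\mid m_{0:k}],\qquad k\le\infty.\tag{10}$$

In particular, $m_k$ has law $\mu_k$ given $b_{0:k-1}$. Steps 1 and 2 then make all the $\ell_k$, $c_k$ and $\xi_k$ mutually independent, with uniform seeds and words. By step 3, the same is true of the $\ell_k$, $c_k$ and $z_k$. Thus $\Pi=\mathbb E[\,\cdot\mid\mathcal J]$ averages over the hidden seeds.

Split each increment orthogonally as

$$\Delta_k=\Delta_k'+\Delta_k'',\qquad\Delta_k'=\mathbb E[\Delta_k\mid b_{0:k-1},\ell_k].$$

Given $b_{0:k-1}$, the increment $\Delta_k$ is a mean-zero function of $m_k$. Lemma 2 therefore gives $\|\Delta_k'\|^2\le(5N/W)\|\Delta_k\|^2$.

With the levels frozen, $\Delta_k''$ is a function of $\xi_{0:k}$ whose average over $\xi_k$ is zero. Lemma 4 therefore gives $\|\Pi\Delta_k''\|\le\rho^{\nu_k}\|\Delta_k\|$.

Order the independent coordinates as $\ell_0,c_0,z_0,\ell_1,\dots$. Then $\Pi\Delta_k'$ is a martingale difference at the coordinate $\ell_k$, and $\Pi\Delta_k''$ is one at the coordinate $z_k$. All these functions are orthogonal. Since $\Pi$ is also a contraction,

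$$\|\Pi\Delta_k\|^2\le\min\{1,\rho^{2\nu_k}+5N/W\}\,\|\Delta_k\|^2 .$$

By (10), $\Pi F=\mathbb EF+\sum_k\Pi\Delta_k$. This proves (7).

For (i), take $\mathcal K=\{k_0\}$. Then $\mathcal J$ determines both $\mathcal I$ and $m_{0:k_0-1}$. Subtracting (7) from $\operatorname{Var}F$ gives

$$\operatorname{mmse}(F\mid\mathcal J)\ge\operatorname{mmse}(F\mid m_{0:k_0-1})-\varepsilon\sum_{k\ge k_0}\|\Delta_k\|^2 .$$

The last sum is at most $\operatorname{mmse}(F\mid m_{0:k_0-1})$, so (2) follows. ∎

### E. Proof of Proposition 1

We change measure, as in the block argument of [14]. Let $\mathcal K=\{k_1,k_2,\dots\}$ and $\tilde F=F-\mathbb E[F\mid m_{0:k_1-1}]$. Then $|\tilde F|\le1$ and, as in (10), $\mathbb E[\tilde F\mid\xi_{0:k_1-1}]=0$.

Fix the prefix $\xi_{0:k_1-1}$. Let $U$ be the law under which the later words are independent and uniform. Under both laws, the seeds are uniform and independent of the words. Norms and $\Pi$ below refer to $U$.

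Let $L_k$ be the true density of $\xi_{k_1:k}$ with respect to $U$. Then $G_k=L_k\,\mathbb E[\tilde F\mid\xi_{0:k}]$ is a $U$-martingale with

$$G_{k_1-1}=0,\qquad\|G_k\|^2\le\|L_k\|^2\le2^{\delta(k-k_1+1)}.$$

The indicator of the prefix commutes with $\Pi$, because no earlier seed is hidden. Lemma 4 thus applies to the increments of $G_k$. Their images under $\Pi$ are orthogonal, and those with $k_i\le k<k_{i+1}$ are contracted by $\rho^i$. Hence, for every $T$,

$$\|\Pi G_T\|^2\le\sum_{i\ge1}\rho^{2i}\|G_{k_{i+1}-1}\|^2\le\sum_{i\ge1}\rho^{2i}2^{\delta(k_{i+1}-k_1)}.$$

Let $\mathcal J_T$ be the part of $\mathcal J$ up to time $T$. For any $\mathcal J_T$-measurable $Z$ with $|Z|\le1$,

$$\mathbb E[\tilde FZ]=\mathbb E_U[G_TZ]\le\|\Pi G_T\|.$$

Choose $Z$ to be the sign of $\mathbb E[\tilde F\mid\mathcal J_T]$, average over the prefix, and let $T\to\infty$. Since $\mathcal J$ determines $(\mathcal I,m_{0:k_1-1})$, Jensen's inequality gives (8). ∎

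### F. Proof of Theorem 4

We combine Theorem 3 with a zooming quantizer [28], [23] and a queueing argument of the kind used in [29]. One message is formed every $\tau$ steps, where $\tau$ will be large.

*Quantizer.* Let $G=A^\tau$, let $\Lambda=8\|G\|^2$ in the operator norm, and let $B$ be the Euclidean unit ball. Cover $GB+B$ by $N-1$ balls of radius $1/2$. We can take $N$ at most a constant times the product of the singular values of $G$ that exceed one. Gelfand's formula for the exterior powers of $A$ then gives $\log_2N\le\tau(h+o(1))$.

Start from $\bar x_{-1}=e_{-1}=0$ and $\sigma_{-1}=1$. For $j\ge0$, the estimate $\bar x_j$ has error $e_j=x_{j\tau}-\bar x_j$, and

$$Y_j=x_{j\tau}-G\bar x_{j-1}=Ge_{j-1}+V_j .$$

Here $V_0=x_0$, and the later $V_j$ are i.i.d. Gaussian. There are two kinds of step.

- If $Y_j/\sigma_{j-1}\in GB+B$, then $m_j$ names a ball containing this point. Set $\bar x_j$ to $G\bar x_{j-1}$ plus $\sigma_{j-1}$ times the center of the ball, and set $\sigma_j=\max\{\sigma_{j-1}/2,1\}$.
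- Otherwise set $m_j=N$, $\bar x_j=G\bar x_{j-1}$ and $\sigma_j=\Lambda\sigma_{j-1}$.

Define

$$\Phi_j=\sigma_j+4\Lambda\frac{|e_j|^2}{\sigma_j}\mathbf 1_{\{|e_j|>\sigma_j\}}\ \ge\ |e_j|.$$

After a step of the first kind, $\Phi_j=\sigma_j\le\Phi_{j-1}/2+1$. After a step of the second kind,

$$\Phi_j\le\Lambda\sigma_{j-1}+\Lambda|e_{j-1}|^2/\sigma_{j-1}+8|V_j|^2 .$$

If $|e_{j-1}|>\sigma_{j-1}$, the first two terms sum to at most $\Phi_{j-1}/2$. Otherwise this kind of step forces $|V_j|>\sigma_{j-1}$, and they sum to at most $2\Lambda|V_j|$. In all cases,

$$\Phi_j\le\Phi_{j-1}/2+1+2\Lambda|V_j|+8|V_j|^2 .$$

Every moment of $e_j$ is therefore bounded uniformly in $j$.

*Transmission.* Encode the $m_j$ as in Remark 2, with $d=1$ and $11/q\le\varepsilon$. At time $j\tau$, the seed $c_j$ enters a priority queue as $\kappa=\lceil R^{-1}\log_2q\rceil$ packets. The rest of block $j$, padded to whole packets, enters a second queue. Both queues are first-in first-out, and a packet leaves its queue when it is acknowledged. Zeros are sent when both are empty. The user can follow this schedule from its own receptions.

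Let $P_j$ be the total number of packets in block $j$. These numbers are i.i.d. and independent of the channel. They satisfy $RP_j\le\log_2N+2\log_2\ell_j+C$, with $C$ independent of $\tau$.

*Delay.* Suppose that block $j$ is incomplete after slot $k\ge j\tau$, and that the current busy period began at time $i\tau$. Every success in slots $i\tau,\dots,k$ delivered a packet of blocks $i,\dots,j$ or a packet of a later seed. The number of successes is therefore at most

$$P_i+\dots+P_j+\kappa(k-j\tau)/\tau.$$

Put $\theta=\lambda^{2R/h}$ and $\beta=p+(1-p)/\theta$. By (9), $\beta<\lambda^{-2}$. Markov's inequality bounds the probability that block $j$ is incomplete by

$$\sum_{i\le j}\big(\mathbb E\theta^{P_0}\big)^{j-i+1}\,\theta^{\kappa(k-j\tau)/\tau}\,\beta^{k-i\tau}.$$

The level has finite moments of all orders, so $\mathbb E\theta^{P_0}\le\lambda^{2\tau(1+o(1))}$. Fix $\tau$ so large that $\beta^\tau\mathbb E\theta^{P_0}<1$ and $\beta_1=\beta\theta^{\kappa/\tau}<\lambda^{-2}$. The probability is then at most $C_1\beta_1^{k-j\tau}$ for a constant $C_1\ge1$. This bound holds trivially when $j\tau>k$.

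*User's error.* If $j$ is the first undelivered block at time $k$, the user outputs $\hat x_k=A^{k-(j-1)\tau}\bar x_{j-1}$. For each fixed $j\le k/\tau+1$, any $\lambda_1>\lambda$ and any $r>1$, the error of this prediction has $L^{2r}$ norm $O(\lambda_1^{k-j\tau})$. Hölder's inequality gives

$$\mathbb E|x_k-\hat x_k|^2\le C_2\sum_{j\le k/\tau+1}\big(\lambda_1^2\beta_1^{1-1/r}\big)^{k-j\tau}.$$

For $\lambda_1$ close to $\lambda$ and $r$ large, this is bounded in $k$. This proves (i).

*Secrecy.* Because seeds have priority, their transmission times depend only on the channel outcomes. Once a seed begins transmission, the $\kappa$ slots starting there are all critical with a fixed positive probability, whatever happened before. In that case the eavesdropper misses the whole seed. The first block $j_0$ for which this happens is geometrically distributed.

Fix the channel realization. Her record is a function of the blocks with $c_{j_0}$ removed. The proof of Theorem 3 with $\mathcal K=\{j_0\}$ gives

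$$\operatorname{mmse}(F\mid\mathcal I)\ge(1-\varepsilon)\operatorname{mmse}(F\mid m_{0:j_0-1}).$$

These messages are functions of $x_{0:k_0}$ for $k_0=j_0\tau$, which proves (ii). ∎

## References

[1] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State-secrecy codes for networked linear systems," *IEEE Trans. Autom. Control*, 2020; arXiv:1709.04530.

[2] A. Tsiamis, K. Gatsis, and G. J. Pappas, "An information matrix approach for state secrecy," *IEEE Conf. Decision and Control*, 2018; arXiv:1809.07312.

[3] D. Marelli, T. Sui, M. Fu, and Q. Cai, "Secrecy codes for state estimation of general linear systems," *IEEE Trans. Autom. Control*, 2025.

[4] M. Lücke, J. Lu, and D. E. Quevedo, "Coding for secrecy in remote state estimation with an adversary," *IEEE Trans. Autom. Control*, 2022.

[5] J. M. Kennedy, J. J. Ford, D. E. Quevedo, and F. Dressler, "Innovation-based remote state estimation secrecy with no acknowledgments," *IEEE Trans. Autom. Control*, 2024.

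[6] Z. Hu, J. J. R. Liu, J. Shang, and Z. Shu, "Privacy-aware state estimation: From coarse to precise privacy protection," arXiv:2606.29412.

[7] M. Wiese et al., "Secure estimation and zero-error secrecy capacity," arXiv:1612.05552.

[8] G. K. Agarwal, M. Karmoose, S. Diggavi, C. Fragouli, and P. Tabuada, "Distorting an adversary's view in cyber-physical systems," arXiv:1809.04580.

[9] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, 1949.

[10] L. Czap, V. M. Prabhakaran, C. Fragouli, and S. N. Diggavi, "Secret communication over broadcast erasure channels with state-feedback," *IEEE Trans. Inf. Theory*, 2015.

[11] S. Xiao, W. Gong, and D. Towsley, "Secure wireless communication with dynamic secrets," *IEEE INFOCOM*, 2010.

[12] A. Russell and H. Wang, "How to fool an unbounded adversary with a short key," *IEEE Trans. Inf. Theory*, 2006.

[13] Y. Dodis and A. Smith, "Entropic security and the encryption of high entropy messages," *Theory of Cryptography Conf.*, 2005.

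[14] C. T. Li and A. El Gamal, "Maximal correlation secrecy," *IEEE Trans. Inf. Theory*, 2018; arXiv:1412.5374.

[15] F. P. Calmon et al., "Hiding symbols and functions: New metrics and constructions for information-theoretic security," arXiv:1503.08513.

[16] B. Ryabko, "Using data compression and randomization to build an unconditionally secure short key cipher," arXiv:2112.10173.

[17] Y. Glasner and S. Mozes, "Automata and square complexes," *Geom. Dedicata*, 2005.

[18] N. Rungtanapirom, J. Stix, and A. Vdovina, "Infinite series of quaternionic 1-vertex cube complexes, the doubling construction, and explicit cubical Ramanujan complexes," *Int. J. Algebra Comput.*, 2019; arXiv:1808.03290.

[19] I. Bondarenko, R. Grigorchuk, and A. Vdovina, "Ramanujan subshifts," arXiv:2602.22356.

[20] H. N. Jendal, Y. J. B. Kuhn, and J. L. Massey, "An information-theoretic treatment of homophonic substitution," *EUROCRYPT*, 1989.

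[21] D. E. Knuth and A. C. Yao, "The complexity of nonuniform random number generation," in *Algorithms and Complexity*, Academic Press, 1976.

[22] A. Nilli, "On the second eigenvalue of a graph," *Discrete Math.*, 1991.

[23] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, 2004.

[24] P. Minero, M. Franceschetti, S. Dey, and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Autom. Control*, 2009.

[25] V. G. Drinfeld, "The proof of Petersson's conjecture for GL(2) over a global field of characteristic $p$," *Funct. Anal. Appl.*, 1988.

[26] M. Morgenstern, "Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$," *J. Combin. Theory Ser. B*, 1994.

[27] G. Prasad, "Strong approximation for semi-simple groups over function fields," *Ann. of Math.*, 1977.

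[28] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, 2000.

[29] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inf. Theory*, 2006.
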